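\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wass}{\mathbf{d}_1}
\newcommand{\Prok}{\mathbf{d}_P}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
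\numberwithin{equation}{section}

\title{A sharp uniqueness criterion for first order quasi-stationary Mean Field Games with quadratic Hamiltonian and hyperbolic Aubry set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a first order quasi-stationary Mean Field Game, the population follows the discontinuous optimal feedback of an ergodic control problem, recomputed at each time from the current distribution. We ask how concentrated the initial population can be if its evolution is to be uniquely determined. We consider Hamiltonians on $\T^d$ which are quadratic in the momentum, with $C^3$ coefficients depending in a Lipschitz way on the distribution, and solutions along which the Aubry set is one hyperbolic equilibrium or periodic orbit, free to move in time. Let $\omega(r)$ be the largest mass that the initial density gives to a set of volume at most $r$. If $\int_0 dr/\omega(r)=\infty$, such a solution is unique among all measure-valued solutions, and it is the limit of the corresponding systems of finitely many agents. This covers bounded and exponentially integrable densities in every dimension. No weaker condition on the size of the density suffices: for one fixed smooth mechanical Hamiltonian, every tail which violates the condition is the tail of an initial density with a continuum of solutions. Without hyperbolicity, uniqueness can fail even for bounded densities.
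\end{abstract}

\noindent\textit{Keywords:} Mean Field Games, weak KAM theory, Osgood condition, one-sided Lipschitz vector fields.\\
\noindent\textit{Mathematics Subject Classification:} 35A02, 35Q49, 37J51, 49N80.

\section{Introduction}

Mean Field Games (MFG), which originate in the works of Lasry-Lions \cite{ll} and Huang-Malham\'e-Caines \cite{hcm}, describe equilibria of large populations whose members correctly anticipate the collective motion. The quasi-stationary model of Mouzouni \cite{mou}, see also \cite{cm}, removes this foresight. At time $t$ each agent freezes the distribution $m(t)$, solves the resulting ergodic control problem, and follows its optimal feedback for an instant. When the dynamics contain a nondegenerate noise, the feedback is a regular function of the position and of $m(t)$, and uniqueness follows from a Gronwall argument.

Without noise one obtains the system
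\begin{equation}\label{MFG}
\left\{
\begin{aligned}
(i)\quad &\cH(x,Du(t),m(t))=\alpha^{m(t)} &&\text{in }\T^d,\ \forall t\in[0,T],\\
(ii)\quad &\partial_t m-\diver\big(m\,D_p\cH(x,Du(t),m(t))\big)=0 &&\text{in }\T^d\times(0,T),\\
(iii)\quad &m(0)=m_0 &&\text{in }\T^d,
\end{aligned}
\right.
\end{equation}
where $\alpha^m$ is the Ma\~n\'e critical value. Camilli, Marchi and Mendico \cite{cmm} studied it by weak KAM methods. They obtained existence for a bounded initial density, assuming that the Aubry sets share exactly one point along every curve of measures. Hu \cite{hu} treated contact Hamiltonians and the vanishing discount limit. Both papers point to the dependence of $Du$ on the measure as the obstacle to uniqueness. The singular set of $u$ moves with $m$, so that $Du$ is not continuous with respect to $m$ in the uniform norm, even when the Aubry set is fixed \cite[Appendix B]{hu}. We are not aware of a uniqueness theorem for \eqref{MFG} in the literature.

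The singular set acts as a watershed. A small displacement of it changes the direction of a few agents by a large amount, and these agents in turn displace the watershed. The strength of this loop depends on how much mass a small region can hold. This leads to the question addressed in this paper: \emph{how concentrated can the initial population be, if its evolution is to be uniquely determined?} For a probability density $m_0$ we introduce the concentration function
\begin{equation}\label{omega}
\omega(r)=\omega_{m_0}(r):=\sup\Big\{\int_E m_0\,dx:\ |E|\le r\Big\}
\end{equation}
and the Osgood condition
\begin{equation}\label{osgood}
\int_0^1\frac{dr}{\omega(r)}=+\infty .
\end{equation}
We consider Hamiltonians which are quadratic in $p$, with $C^3$ coefficients that are Lipschitz functions of $m$, and solutions along which the Aubry set is a single hyperbolic equilibrium or periodic orbit. In this setting \eqref{osgood} is the exact threshold.

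Under \eqref{osgood}, such a solution is unique in the class of all measure-valued solutions and is stable under weak perturbations of $m_0$ (Theorem \ref{thm:main}). In particular, systems of $N$ myopic agents converge to it, however they break ties on the singular set. For bounded densities the stability estimate is Lipschitz with respect to the Prokhorov distance of the initial data.

Conversely, there is a smooth mechanical Hamiltonian, whose Aubry set is always the same hyperbolic equilibrium, for which every tail violating \eqref{osgood} occurs in an initial density with a continuum of solutions (Theorem \ref{thm:sharp}). Thus exponential integrability of $m_0$ is enough for uniqueness, while membership in all the spaces $L^p$, $p<\infty$, is not. We also give an example with a bounded density, a degenerate Aubry point and a continuum of solutions. It lies within the setting of \cite{cmm}.

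The proof of uniqueness rests on two observations. First, along a segment $\mu_s$ of measures with hyperbolic Aubry set, the solutions $u_s$ of the ergodic equation satisfy
\begin{equation}\label{heur}
|\partial_s Du_s|\le C\,\Wass(\mu_0,\mu_1)\,(C-\Delta u_s)
\end{equation}
in the sense of measures. So the feedback is sensitive to the population only where its flow expands volume. Second, the same quantity $C-\Delta u_s$ controls the separation of neighbouring trajectories. The two effects together are bounded by the Jacobian of the flow, whose integral over the torus is constant. The quadratic structure of $\cH$ is needed in this second step, and we do not treat general Tonelli Hamiltonians.

We mention the earlier ideas on which we rely. The description of $Du$ near a hyperbolic Aubry set by an invariant manifold appears in \cite{aips,ber}. The linear theory of expansive one-sided Lipschitz vector fields, including the Lipschitz backward flow and the almost everywhere uniqueness of forward trajectories, is developed in \cite{bjm,carsou,ls}. The control of the symmetric gradient of such a field by its divergence also comes from that theory, see \cite[Lemma 2.1]{ls}. What we add is \eqref{heur} and the resulting Lipschitz dependence of the flow on the population. Condition \eqref{osgood} is in the spirit of Yudovich's theorem for the Euler equations \cite{yu}, although the mechanism is different. Finally, the watershed is the counterpart of the turning curve in the Hughes model, for which \cite{afrs} proves uniqueness of one-dimensional solutions whose agents never cross that curve. Here the agents may cross the singular set.

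\vspace{0.2cm}
In Section \ref{sec:HJ} we study the dependence of the ergodic equation on the measure. Section \ref{sec:uniq} contains the uniqueness and stability theorem, and Section \ref{sec:sharp} the counterexamples.

\section{The ergodic Hamilton-Jacobi equation}\label{sec:HJ}

We write $\cP(\T^d)$ for the compact space of Borel probability measures on $\T^d$, with the Kantorovich-Rubinstein distance $\Wass$. Functions on $\T^d$ are identified with periodic functions on $\R^d$, and $|E|$ is the Lebesgue measure of $E$. Our standing assumption is the following.
\begin{itemize}
\item[({\bf H})] The Hamiltonian has the form
\[
\cH(x,p,m)=\tfrac12\langle A(x,m)p,p\rangle+\langle B(x,m),p\rangle-F(x,m),
\]
where $A(x,m)$ is symmetric and positive definite, and the map $m\mapsto(A,B,F)(\cdot,m)$ is Lipschitz continuous from $(\cP(\T^d),\Wass)$ to $C^3(\T^d)$.
\end{itemize}
By compactness, $A$ is uniformly positive definite. For $m\in\cP(\T^d)$, the critical value $\alpha^m$ is the only constant for which
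\begin{equation}\label{HJ}
\cH(x,Du,m)=\alpha^m\qquad\text{in }\T^d
\end{equation}
has a viscosity solution. It is a Lipschitz function of $m$, by the inf-max formula (cf.\ \cite[Proposition 2.4]{cmm}). Since the agents move with velocity $-D_p\cH$, we use the running cost
\[
\ell(x,v,m)=\tfrac12\big\langle A(x,m)^{-1}(v+B(x,m)),\,v+B(x,m)\big\rangle+F(x,m)+\alpha^m .
\]
The projected Aubry set $\cA^m$ is the set of points where the Peierls barrier vanishes on the diagonal. Equivalently, $x\in\cA^m$ if there are loops through $x$ whose durations tend to infinity and whose $\ell$-actions tend to $0$. We denote by $X_K=(D_pK,-D_xK)$ the Hamiltonian vector field of a function $K(x,p)$. The following facts are classical, see \cite{fa,cs}.

\begin{proposition}\label{prop:kam}
Assume {\bf(H)}. There is $\Lambda>0$ such that, for every $m$ and every viscosity solution $u$ of \eqref{HJ}, the following properties hold.
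\begin{enumerate}
\item $u$ is $\Lambda$-Lipschitz continuous and $D^2u\le\Lambda I$ in the sense of distributions.
\item For all $x$ and $\tau>0$,
\[
u(x)=\min_{\gamma(0)=x}\Big\{\int_0^\tau\ell(\gamma,\dot\gamma,m)\,ds+u(\gamma(\tau))\Big\},
\]
and some curve $\gamma:[0,\infty)\to\T^d$ attains the minimum for all $\tau$. Every such \emph{calibrated} curve is the projection of an orbit $z=(\gamma,p)$ of $-X_{\cH(\cdot,\cdot,m)}$ contained in $\{\cH=\alpha^m\}$. One has $p(\tau)=Du(\gamma(\tau))$ for $\tau>0$, and also for $\tau=0$ if $u$ is differentiable at $x$.
\item $u$ is differentiable on $\cA^m$. The Aubry set $\widetilde\cA^m=\{(y,Du(y)):y\in\cA^m\}$ is nonempty, compact, invariant and independent of $u$, and its orbits are calibrated. A curve which is calibrated on the whole of $\R$ approaches $\cA^m$ as $\tau\to\pm\infty$.
\item There is $C$ such that $|Du(x)-Du(y)|\le C|x-y|$ whenever $y\in\cA^m$ and $u$ is differentiable at $x$.
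\end{enumerate}
\end{proposition}

The last property holds because $u$ is semiconcave and, at an interior point of a calibrated curve, is touched from below by a paraboloid.

\begin{definition}
We denote by $\cG$ the set of $m\in\cP(\T^d)$ for which $\widetilde\cA^m$ is either one hyperbolic equilibrium, or one nonconstant periodic orbit which is hyperbolic in its energy level.
\end{definition}

\begin{lemma}\label{lem:attr}
Let $m_*\in\cG$ and let $\cN$ be an open neighbourhood of $\widetilde\cA^{m_*}$. There is $R>0$ such that, for all $m$ close enough to $m_*$, every orbit $z$ calibrated by a solution of \eqref{HJ} satisfies $z(\tau)\in\cN$ for all $\tau\ge R$.
\end{lemma}

\begin{proof}
Otherwise there are $m_n\to m_*$, solutions $u_n$ with $u_n(0)=0$, calibrated orbits $z_n$ and times $\tau_n\to\infty$ with $z_n(\tau_n)\notin\cN$. Along a subsequence, $u_n$ converges to a solution $u$ for $m_*$. Moreover, $z_n(\tau_n+\cdot)$ converges to an orbit $z=(\gamma,p)$ calibrated by $u$ on $\R$, with $z(0)\notin\cN$.

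For large $a$, both $\gamma(a)$ and $\gamma(-a)$ are close to $\cA^{m_*}$. We form a loop through $\gamma(0)$ as follows. We follow $\gamma$ on $[0,a]$, reach $\cA^{m_*}$ by a short segment run at unit speed, and move along the only orbit of the Aubry set. We then reach $\gamma(-a)$ by another short segment and follow $\gamma$ on $[-a,0]$. All the pieces except the two segments are calibrated by $u$, so the action of the loop tends to $0$ as $a\to\infty$. Hence $\gamma(0)\in\cA^{m_*}$ and $z(0)=(\gamma(0),Du(\gamma(0)))\in\widetilde\cA^{m_*}$, a contradiction.
\end{proof}

The next lemma replaces the ergodic problem by a finite horizon problem whose data depend on $m$ in a Lipschitz way.

\begin{lemma}\label{lem:finite}
Let $m_*\in\cG$ and $x_*\in\cA^{m_*}$. There are an open ball $\cU\subset\cP(\T^d)$ centred at $m_*$ and constants $R,C$ with the following properties. The ball $\cU$ is contained in $\cG$. For $m\in\cU$, equation \eqref{HJ} has exactly one solution $u^m$ with $u^m(x_*)=0$, and
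\begin{equation}\label{finite}
u^m(x)=\min_{\gamma(0)=x}\Big\{\int_0^R\ell(\gamma,\dot\gamma,m)\,d\tau+k^m(\gamma(R))\Big\}.
\end{equation}
The minimum is attained by the calibrated curves, and the functions $k^m\in C^1(\T^d)$ satisfy
\begin{equation}\label{klip}
\|k^m-k^{m'}\|_{C^1}\le C\,\Wass(m,m')\qquad\text{for all } m,m'\in\cU.
\end{equation}
\end{lemma}

\begin{proof}
We use the stable manifold theorem with parameters in the following form, which is given by its proof through the implicit function theorem, applied to the time-one map or to a Poincar\'e map (see \cite{ir}). Let $Z(z,\lambda)$ be a vector field of class $C^2$ in $(z,\lambda)$, with $\lambda$ in a Banach space. Let $\Gamma$ be a hyperbolic equilibrium or periodic orbit of $Z(\cdot,\lambda_*)$. Then $\Gamma$ has an open neighbourhood $\cN$ such that, for $\lambda$ close to $\lambda_*$:
\begin{itemize}
\item the only complete orbit in $\cN$ is a hyperbolic orbit $\Gamma_\lambda$ of the same type;
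\item every forward orbit contained in $\cN$ lies on the local stable manifold $\cW_\lambda$ of $\Gamma_\lambda$;
\item near each point of $\Gamma$, in suitable coordinates, $\cW_\lambda$ is the graph of a function which is $C^1$ jointly in its argument and in $\lambda$.
\end{itemize}

\emph{Step 1: choice of the vector field.} For a triple $\lambda=(A,B,F)$ of $C^3$ coefficients, set
\[
K_\lambda(x,p)=\tfrac12\langle A(x)p,p\rangle+\langle B(x),p\rangle-F(x),\qquad Z(\cdot,\lambda)=-X_{K_\lambda}+K_\lambda\nabla K_\lambda ,
\]
where $\nabla$ is the gradient in $(x,p)$. Let $\lambda(m)$ be the triple for which $K_{\lambda(m)}=\cH(\cdot,\cdot,m)-\alpha^m$. The map $m\mapsto\lambda(m)$ is Lipschitz continuous. Calibrated orbits lie in $\{K_{\lambda(m)}=0\}$, so they are orbits of $Z(\cdot,\lambda(m))$.

Put $\lambda_*=\lambda(m_*)$, $K=K_{\lambda_*}$ and $\Gamma=\widetilde\cA^{m_*}$. We claim that $\Gamma$ is hyperbolic for $Z(\cdot,\lambda_*)$ in the whole phase space, with a stable manifold of dimension $d$. If $\Gamma$ is an equilibrium, then $K$ and $\nabla K$ vanish there, so $Z$ and $-X_K$ have the same linearization. If $\Gamma$ is periodic, it has $2d-2$ multipliers within the level $\{K=0\}$. By symplecticity, $d-1$ of them lie inside the unit circle and $d-1$ outside. Since $\dot K=K|\nabla K|^2$ along $Z$, the remaining multiplier is $\exp\oint|\nabla K|^2d\tau>1$. This proves the claim.

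Let $\cN$ be as above. For $m$ close to $m_*$, Lemma \ref{lem:attr} shows that the invariant set $\widetilde\cA^m$ is contained in $\cN$. Hence $\widetilde\cA^m=\Gamma_{\lambda(m)}$, and the same comparison of the linearizations gives $m\in\cG$.

\emph{Step 2: the gradient near the Aubry set.} Let $(y,p_y)\in\Gamma$. Consider a solution $u$ of \eqref{HJ} and a point $x$ where it is differentiable. As $(x,m)\to(y,m_*)$, we have $Du(x)\to p_y$. Indeed, by uniform semiconcavity any limit of these gradients is a supergradient at $y$ of a solution for $m_*$, and Proposition \ref{prop:kam}(3) applies. Thus, for $(x,m)$ close to $(y,m_*)$, the calibrated orbit from $(x,Du(x))$ never leaves $\cN$: this follows from Lemma \ref{lem:attr} for large times and from continuous dependence for the remaining ones. We conclude that
\begin{equation}\label{onW}
(x,Du(x))\in\cW_{\lambda(m)}.
\end{equation}
Take $m=m_*$ and let $x\to y$ through points of differentiability, with a prescribed limiting direction $e$. By \eqref{onW} and Proposition \ref{prop:kam}(4), the tangent space to $\cW_{\lambda_*}$ at $(y,p_y)$ contains a vector with horizontal component $e$. This space has dimension $d$, so it projects isomorphically onto $\R^d$.

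By the implicit function theorem, near $(y,p_y)$ the manifold $\cW_\lambda$ is therefore a graph $p=P_y(x,\lambda)$, with $P_y$ of class $C^1$. By \eqref{onW}, $Du=P_y(\cdot,\lambda(m))$ almost everywhere near $y$, hence everywhere near $y$. We cover $\cA^{m_*}$ by finitely many such neighbourhoods. This gives $\rho>0$ and a ball $\cU$ such that, on
\[
O_\rho=\{x:\dist(x,\cA^{m_*})<\rho\},
\]
any solutions $u,u'$ for $m,m'\in\cU$ are of class $C^1$ and satisfy $|Du-Du'|\le C\Wass(m,m')$. Every point of $O_\rho$ is joined to $x_*$ by a path in $O_\rho$ of bounded length. Therefore, if $u(x_*)=u'(x_*)=0$,
\begin{equation}\label{local}
\|u-u'\|_{C^1(O_\rho)}\le C\,\Wass(m,m').
\end{equation}

\emph{Step 3: conclusion.} By Lemma \ref{lem:attr}, after shrinking $\cU$ there is $R$ such that all calibrated curves are in $O_{\rho/2}$ at time $R$. Fix $\chi\in C_c^\infty(O_\rho;[0,1])$ with $\chi=1$ on $O_{\rho/2}$. Given $m\in\cU$ and a solution $u$ with $u(x_*)=0$, set
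\[
k^m=\chi u+(1-\chi)\Lambda\sqrt d .
\]
By \eqref{local}, $k^m$ does not depend on the choice of $u$ and satisfies \eqref{klip}. Moreover $k^m\ge u$, with equality on $O_{\rho/2}$. Proposition \ref{prop:kam}(2) now shows that $u$ is given by \eqref{finite}. In particular $u$ is unique.
\end{proof}

Hence $\cG$ is open, and for $m\in\cG$ the solution $u^m$ is unique up to a constant. Once normalized at a point, it depends continuously on $m\in\cG$ in the uniform norm. Let $j_\eta\ge0$ be a standard mollifier and set, for $m\in\cG$,
\[
u^m_\eta=u^m*j_\eta,\qquad S_\eta(x,m)=1+d\Lambda-\Delta u^m_\eta(x).
\]
Since $\Lambda I-D^2u^m_\eta$ is nonnegative, its norm is bounded by its trace. Thus
\begin{equation}\label{trace}
S_\eta\ge1,\qquad |D^2u^m_\eta|\le C\,S_\eta .
\end{equation}
We can now prove the precise form of \eqref{heur}.

\begin{proposition}\label{prop:key}
Let $\cU$ be as in Lemma \ref{lem:finite}. There is $C$ such that, for $\mu_0,\mu_1\in\cU$ and $\mu_s=(1-s)\mu_0+s\mu_1$,
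\begin{equation}\label{key}
\big|Du_\eta^{\mu_{s'}}(x)-Du_\eta^{\mu_s}(x)\big|\le C\,\Wass(\mu_0,\mu_1)\int_s^{s'}S_\eta(x,\mu_\sigma)\,d\sigma
\end{equation}
for all $x\in\T^d$, $\eta>0$ and $0\le s<s'\le1$.
\end{proposition}

\begin{proof}
The ball $\cU$ is convex. Put $\eps=\Wass(\mu_0,\mu_1)$, and write $u_s,\ell_s,k_s$ for the objects of Lemma \ref{lem:finite} associated with $\mu_s$. By \eqref{finite}, $u_s(x)$ is Lipschitz continuous in $(s,x)$.

By {\bf(H)} and \eqref{klip}, the difference quotients in $s$ of $\ell_s$ and $k_s$ are bounded by $C\eps$ in $C^1$, on bounded sets of velocities. For a.e.\ $s$ they converge at every point of a countable dense set, hence locally uniformly. Their limits $\dot\ell_s$ and $\dot k_s$ are $C\eps$-Lipschitz on those bounded sets. For such $s$ and $|p|\le\Lambda$, define
\[
\Psi_s(x,p)=\int_0^R\dot\ell_s(\gamma,\dot\gamma)\,d\tau+\dot k_s(\gamma(R)),
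\]
where $\gamma$ is the projection of the orbit of $-X_{\cH(\cdot,\cdot,\mu_s)}$ starting from $(x,p)$. By conservation of energy these orbits stay in a fixed compact set, and on $[0,R]$ they are uniformly Lipschitz functions of $(x,p)$. So $\Psi_s$ is $C\eps$-Lipschitz on $\T^d\times\{|p|\le\Lambda\}$.

Suppose in addition that $(\sigma,y)\mapsto u_\sigma(y)$ is differentiable at $(s,x)$, and let $\gamma$ be the curve calibrated by $u_s$ from $x$. By \eqref{finite},
\[
u_\sigma(x)\le\int_0^R\ell_\sigma(\gamma,\dot\gamma)\,d\tau+k_\sigma(\gamma(R))\qquad\text{for all }\sigma,
\]
with equality at $\sigma=s$. Differentiating at $\sigma=s$, we get
\begin{equation}\label{envelope}
\partial_su_s(x)=\Psi_s(x,Du_s(x))\qquad\text{for a.e. }(s,x).
\end{equation}
For $\theta>0$, the function $w^\theta=\Psi_s(\cdot,Du^{\mu_s}_\theta)$ is Lipschitz continuous, and \eqref{trace} gives $|Dw^\theta|\le C\eps S_\theta(\cdot,\mu_s)$ almost everywhere. Consequently
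\[
|w^\theta*Dj_\eta|\le C\eps\,S_\theta(\cdot,\mu_s)*j_\eta=C\eps\,S_\eta(\cdot,\mu_s)*j_\theta .
\]
For a.e.\ $s$, \eqref{envelope} shows that $w^\theta\to\partial_su_s$ in $L^1$ as $\theta\to0$. Hence $|\partial_su_s*Dj_\eta|\le C\eps S_\eta(\cdot,\mu_s)$ everywhere, and integration in $s$ yields \eqref{key}.
\end{proof}

\begin{remark}
Since $\int_{\T^d}S_\eta\,dx=1+d\Lambda$, estimate \eqref{key} implies $\|Du^{\mu_1}-Du^{\mu_0}\|_{L^1}\le C\Wass(\mu_0,\mu_1)$. Thus $m\mapsto Du^m$ is locally Lipschitz from $\cG$ to $L^1$, although it need not be continuous into $L^\infty$. We shall need the pointwise form \eqref{key}.
\end{remark}

\section{The quasi-stationary Mean Field Games system: uniqueness and stability of solutions}\label{sec:uniq}

We use a notion of solution which includes systems of finitely many agents and allows any way of breaking ties. Here $D^+$ denotes the superdifferential in $x$.

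\begin{definition}\label{def:sol}
A pair $(u,m)$ is a solution of \eqref{MFG} with initial datum $m_0\in\cP(\T^d)$ if the following hold. For each $t$, $u(t)$ is a viscosity solution of \eqref{MFG}.(i). Moreover $m(0)=m_0$, and $m(t)$ is the law of $\gamma(t)$ under a probability measure $\Pi$ on $C([0,T];\T^d)$ concentrated on Lipschitz curves such that
\begin{equation}\label{incl}
\dot\gamma(t)\in-A(\gamma(t),m(t))\,D^+u(t,\gamma(t))-B(\gamma(t),m(t))\qquad\text{for a.e. }t .
\end{equation}
\end{definition}

\begin{remark}
Suppose that $m\in C([0,T];\cP(\T^d))$ solves \eqref{MFG}.(ii) in the sense of distributions, where $Du$ stands for any Borel selection of $D^+u$. Then a measure $\Pi$ as above exists, by the superposition principle \cite[Theorem 8.2.1]{ags}. So the solutions considered in \cite{cmm} are covered. If instead $\Pi=\frac1N\sum_{i=1}^N\delta_{\gamma_i}$, then \eqref{incl} is the system of $N$ myopic agents reacting to their empirical measure. In every case $t\mapsto m(t)$ is Lipschitz continuous for $\Wass$, with constant
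\[
C_b:=\sup\{|D_p\cH(x,p,m)|:\ x\in\T^d,\ |p|\le\Lambda,\ m\in\cP(\T^d)\}.
\]
\end{remark}

The Prokhorov distance $\Prok(\mu,\nu)$ is the infimum of the numbers $r>0$ for which some coupling of $\mu$ and $\nu$ gives mass at most $r$ to the set $\{\dist(x,y)>r\}$. It does not exceed $1$ or the $\infty$-Wasserstein distance, and
\[
\Prok^2\le\Wass\le(1+\sqrt d)\,\Prok .
\]
The concentration function \eqref{omega} is the primitive of the nonincreasing rearrangement of $m_0$, that is,
\begin{equation}\label{layer}
\omega(r)=\int_0^\infty\min\big\{r,\,|\{m_0>\lambda\}|\big\}\,d\lambda .
\end{equation}
It is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)\ge\min\{r,1\}$.

\begin{theorem}\label{thm:main}
Assume {\bf(H)}. Let $m_0$ be a probability density with concentration function $\omega$, and let $(u,m)$ be a solution of \eqref{MFG} such that $m(t)\in\cG$ for all $t\in[0,T]$. Then the following properties hold.
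\begin{itemize}
\item[i)] Each $m(t)$ is absolutely continuous, and \eqref{MFG}.(ii) holds in the sense of distributions.
\item[ii)] There is $C$, depending only on $\cH$, $T$ and a compact subset of $\cG$ containing $m([0,T])$, with the following property. If $(\tilde u,\tilde m)$ is any solution, with any initial datum $\tilde m_0\in\cP(\T^d)$, then $\eps(t)=\max_{\tau\le t}\Wass(m(\tau),\tilde m(\tau))$ satisfies
\begin{equation}\label{main}
\eps(t)\le C\,\omega\big(\Prok(m_0,\tilde m_0)\big)+C\int_0^t\omega(\eps(\tau))\,d\tau,\qquad t\in[0,T].
\end{equation}
\item[iii)] If \eqref{osgood} holds, then $(u,m)$ is the only solution with initial datum $m_0$, up to the addition of a function of time to $u$. Moreover, if $(u_n,m_n)$ are solutions and $m_n(0)\to m_0$ weakly, then $m_n\to m$ in $C([0,T];\cP(\T^d))$.
\item[iv)] If $m_0\in L^\infty(\T^d)$, then, with $C$ depending also on $\|m_0\|_\infty$,
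\[
\eps(T)\le C\,\Prok(m_0,\tilde m_0)\le C\,\Wass(m_0,\tilde m_0)^{1/2}.
\]
\end{itemize}
\end{theorem}

No condition is imposed on the Aubry sets along $\tilde m$. Applied to empirical measures, iii) and iv) give the convergence of the $N$-agent system, with a rate when $m_0$ is bounded. Solutions to which the theorem applies are provided by the next statement, where the distance from the empty set is $+\infty$.

\begin{proposition}\label{prop:exist}
Assume {\bf(H)}. Let $m_0\in\cG$ and $C_bT<\Wass(m_0,\cP(\T^d)\setminus\cG)$. Then \eqref{MFG} has a solution with $m(t)\in\cG$ for all $t\in[0,T]$. If $m_0$ is the empirical measure of $N$ points, it can be chosen to be a solution of the $N$-agent system.
\end{proposition}

\begin{example}
\fbox{\textit{(i)}} Let $B=0$, and suppose that each $F(\cdot,m)$ has a unique minimum point $x_m$, with $D_x^2F(x_m,m)>0$. Then $\widetilde\cA^m=\{(x_m,0)\}$ is hyperbolic, so $\cG=\cP(\T^d)$. Under {\bf(H)} and \eqref{osgood}, the system has exactly one solution for every $T$. The point $x_m$ may depend on $m$.

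\vspace{0.2cm}
\noindent\fbox{\textit{(ii)}} Let $d\ge2$ and $\cH=\frac12|p|^2+p_1-F(x_2,\dots,x_d,m)$, where each $F(\cdot,m)$ has a unique and nondegenerate minimum point in $\T^{d-1}$. Again $\cG=\cP(\T^d)$. The Aubry set is now a closed lane parallel to the first axis, whose position depends on the population.

\vspace{0.2cm}
\noindent\fbox{\textit{(iii)}} If $e^{\kappa m_0}\in L^1$ for some $\kappa>0$, Jensen's inequality gives $\omega(r)\le Cr\log(e/r)$ for $r\le1$, so \eqref{osgood} holds. A density whose rearrangement behaves like $(\log\frac1r)^{1+\kappa}$ as $r\to0$ belongs to every $L^p$, $p<\infty$, and violates \eqref{osgood}.
\end{example}

The proofs require some lemmas on the flow generated by a given curve of measures. We call a curve $\mu:[0,T]\to\cG$ \emph{admissible} if it is $C_b$-Lipschitz. A \emph{$\mu$-trajectory} is a Lipschitz curve $\gamma:[0,T]\to\R^d$ solving \eqref{incl} with $(u^{\mu(t)},\mu(t))$ in place of $(u(t),m(t))$. We set
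\[
b_\eta(x,m)=-A(x,m)Du^m_\eta(x)-B(x,m),
\]
so that $|b_\eta|\le C_b$, and we denote by $X^{\mu,\eta}_t:\R^d\to\R^d$ the flow of $b_\eta(\cdot,\mu(t))$ from time $0$ to time $t$. All the estimates below remain valid, with the same constants, on shorter time intervals.

\begin{lemma}\label{lem:closure}
Let $\mu_n,\mu$ be admissible, with $\mu_n\to\mu$ uniformly, and let $\eta_n\to0$. If $\dot\gamma_n=b_{\eta_n}(\gamma_n,\mu_n(t))$ and $\gamma_n\to\gamma$ uniformly, then $\gamma$ is a $\mu$-trajectory.
\end{lemma}

\begin{proof}
With a common normalization, $v_n(t,x)=u^{\mu_n(t)}_{\eta_n}(x)$ converges uniformly to $u^{\mu(t)}(x)$. The functions $p_n(t)=Dv_n(t,\gamma_n(t))=-A^{-1}(\dot\gamma_n+B)$ converge weakly$^*$ in $L^\infty$ to $p=-A^{-1}(\dot\gamma+B)$, the coefficients being evaluated along the respective curves. For each $h\in\mathbb Q^d$, the inequality
\[
v_n(t,\gamma_n(t)+h)\le v_n(t,\gamma_n(t))+\langle p_n(t),h\rangle+\tfrac\Lambda2|h|^2
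\]
passes to the weak limit. Thus $p(t)\in D^+u^{\mu(t)}(\gamma(t))$ for a.e.\ $t$.
\end{proof}

Part (ii) of the next lemma is a version of results in \cite{carsou,ls}. Part (i) quantifies it; an estimate of the same type for subdifferentials of convex functions is proved in \cite{cdm}.

\begin{lemma}\label{lem:flow}
Let $\mu$ be admissible. The following properties hold, with $C$ depending only on $\cH$ and $T$.
\begin{itemize}
\item[(i)] For $t\in[0,T]$ and $r>0$ there is a periodic Borel function $D_{t,r}\ge0$ with $\int_{\T^d}D_{t,r}\,dx\le Cr$, such that
\[
|\gamma_1(t)-\gamma_2(t)|\le D_{t,r}(x)
\]
for all $\mu$-trajectories with $|\gamma_1(0)-x|\le r$ and $|\gamma_2(0)-x|\le r$.
\item[(ii)] For a.e.\ $x$ exactly one $\mu$-trajectory $t\mapsto X^\mu_t(x)$ starts from $x$, and $X^{\mu,\eta}_t(x)\to X^\mu_t(x)$ as $\eta\to0$. The push-forward by $X_t^\mu$ preserves absolute continuity.
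\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma_1,\gamma_2$ be $\mu$-trajectories, with associated supergradients $p_1,p_2$. Put $q=\gamma_1-\gamma_2$ and $G(t)=A(\gamma_1(t),\mu(t))^{-1}$. The matrix $G$ is Lipschitz in $t$, and $G\dot q=-(p_1-p_2)+O(|q|)$. By semiconcavity $\langle p_1-p_2,q\rangle\le\Lambda|q|^2$, so that $\frac d{dt}\langle Gq,q\rangle\ge-C\langle Gq,q\rangle$. Hence, for a constant $L$,
\begin{equation}\label{backward}
|\gamma_1(\tau)-\gamma_2(\tau)|\le L\,|\gamma_1(t)-\gamma_2(t)|\qquad\text{for }0\le\tau\le t\le T.
\end{equation}
By Lemma \ref{lem:closure} and Ascoli's theorem, for each $(t,y)$ there is a $\mu$-trajectory with $\gamma(t)=y$. By \eqref{backward}, the formula $Y_t(y)=\gamma(0)$ defines an $L$-Lipschitz map of $\R^d$, which commutes with integer translations. Lemma \ref{lem:closure} also shows that $(X^{\mu,\eta}_t)^{-1}\to Y_t$ uniformly.

Let $\gamma_1,\gamma_2$ be as in (i) and put $y_i=\gamma_i(t)$. Choose $\eta$ with $\|(X^{\mu,\eta}_t)^{-1}-Y_t\|_\infty\le r$. The points $x_i=(X^{\mu,\eta}_t)^{-1}(y_i)$ are within distance $2r$ of $x$. The image $\Sigma$ of the segment $[x_1,x_2]$ under $X^{\mu,\eta}_t$ is a curve from $y_1$ to $y_2$, and $|Y_t-x|\le3r$ on $\Sigma$. So the open $r/L$-neighbourhood of $\Sigma$ is contained in
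\[
E_x=\{y\in\R^d:\ |Y_t(y)-x|<4r\}.
\]
Slicing by hyperplanes orthogonal to $y_1-y_2$, we find $|E_x|\ge c_d(r/L)^{d-1}|y_1-y_2|$. We therefore define $D_{t,r}(x)=c_d^{-1}(L/r)^{d-1}|E_x|$. The set $\{(x,y):y\in E_x\}$ is invariant under simultaneous integer translations of $x$ and $y$. Hence
\[
\int_{[0,1)^d}|E_x|\,dx=\int_{[0,1)^d}\big|\{x\in\R^d:|x-Y_t(y)|<4r\}\big|\,dy=Cr^d ,
\]
and (i) follows.

By Fatou's lemma, $\liminf_nD_{T,1/n}(x)=0$ for a.e.\ $x$. All trajectories from such a point coincide at time $T$, and hence at all times by \eqref{backward}. The convergence of $X^{\mu,\eta}_t(x)$ follows from Lemma \ref{lem:closure}. Finally $(X^\mu_t)^{-1}(E)\subset Y_t(E)$, which is a null set if $E$ is.
\end{proof}

The following estimate is the central step of the proof.

\begin{lemma}\label{lem:stab}
Let $\cK\subset\cG$ be compact. There are $\delta,C>0$ with the following property. Let $\mu_0:[0,T]\to\cK$ and $\mu_1:[0,T]\to\cP(\T^d)$ be $C_b$-Lipschitz, and suppose that
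\[
\eps(t):=\max_{\tau\le t}\Wass(\mu_0(\tau),\mu_1(\tau))\le\delta\qquad\text{for all }t\in[0,T].
\]
Then $\mu_1$ is admissible and, for every probability density $m_0$,
\begin{equation}\label{stab}
\int_{\T^d}|X^{\mu_1}_t-X^{\mu_0}_t|\,m_0\,dx\le C\int_0^t\omega_{m_0}(\eps(\tau))\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Cover $\cK$ by finitely many balls given by Lemma \ref{lem:finite}. Choose $\delta$ so that every closed ball of radius $\delta$ centred in $\cK$ lies in one of them. Then the curves $\mu_s=(1-s)\mu_0+s\mu_1$ are admissible, and \eqref{key} holds at each time with the same constant.

Fix $\eta>0$ and write
\[
b_s(t,x)=b_\eta(x,\mu_s(t)),\qquad S_s(t,x)=S_\eta(x,\mu_s(t)),\qquad X^s_t=X_t^{\mu_s,\eta}.
\]
Constants denoted by $C$ or $C_0$ do not depend on $\eta$. From \eqref{key}, {\bf(H)} and $S_s\ge1$ we get
\begin{equation}\label{db}
|b_{s+h}(t,x)-b_s(t,x)|\le C\eps(t)\int_s^{s+h}S_\sigma(t,x)\,d\sigma .
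\end{equation}
With $Q=\Lambda I-D^2u_\eta^{\mu_s(t)}\ge0$, we also have
\begin{equation}\label{Db}
|D_xb_s-AQ|\le C,\qquad S_s=1+\tr Q\le C\big(1+\tr(AQ)\big).
\end{equation}

\emph{Step 1: the derivative of the flow in $s$.} Fix $x$ and $s<1$, and let $q(t)=X^{s+h}_t(x)-X^s_t(x)$ for small $h>0$. For fixed $\eta$, the fields $b_s$ are bounded in $C^2$ with respect to $x$, and $S_s(t,x)$ is continuous in $(s,t,x)$. Hence \eqref{db} gives $|q|\le C_\eta h$ and
\[
\big|\dot q-D_xb_s(t,X^s_t(x))\,q\big|\le Ch\,\eps(t)\,S_s(t,X^s_t(x))+o(h),
\]
uniformly in $t$ as $h\to0$. Let $G(t)=A(X^s_t(x),\mu_s(t))^{-1}$ and $\|q\|=\langle Gq,q\rangle^{1/2}$. We have $|\dot G|\le C$. Moreover, the matrix $A^{1/2}QA^{1/2}$ is nonnegative, so its largest eigenvalue is at most its trace:
\[
\langle GAQq,q\rangle=\langle Qq,q\rangle\le\tr(AQ)\,\|q\|^2 .
\]
By \eqref{Db}, we can choose $C_0$ so large that
\[
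a(t):=C_0+\diver b_s(t,X^s_t(x))
\]
satisfies $a\ge1+\tr(AQ)$ and
\[
\frac d{dt}\|q\|\le a(t)\,\|q\|+Ch\,a(t)\,\eps(t)+o(h)\qquad\text{for a.e. }t.
\]
It is essential that the coefficient of $a(t)\|q\|$ is exactly $1$. By Gronwall's lemma,
\[
\limsup_{h\downarrow0}\frac{|q(t)|}h\le Cy(t),\qquad\text{where }\dot y=a\,(y+\eps),\quad y(0)=0 .
\]

\emph{Step 2: comparison with the Jacobian.} By Liouville's formula,
\[
J_s(t,x):=\exp\int_0^ta(\tau)\,d\tau=e^{C_0t}\det D_xX^s_t(x).
\]
Since $\eps$ is nondecreasing,
\[
y(t)=J_s(t,x)\int_0^t\frac{\eps(\tau)a(\tau)}{J_s(\tau,x)}\,d\tau\le\eps(t)\big(J_s(t,x)-1\big).
\]
Inserting this bound in the equation for $y$, we obtain $\dot y\le\eps aJ_s=\eps\,\partial_tJ_s$. The map $s\mapsto X^s_t(x)$ is Lipschitz continuous, so Step 1 yields
\[
|X^1_t(x)-X^0_t(x)|\le C\int_0^1\!\!\int_0^t\eps(\tau)\,\partial_\tau J_s(\tau,x)\,d\tau\,ds .
\]
Each $X^s_\tau$ induces a diffeomorphism of $\T^d$. Therefore $\int_{\T^d}J_s(\tau,x)\,dx=e^{C_0\tau}$, and $\int_{\T^d}\partial_\tau J_s\,dx=C_0e^{C_0\tau}$. We integrate in $x$ and let $\eta\to0$, using Lemma \ref{lem:flow}(ii). This gives
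\begin{equation}\label{L1}
\int_{\T^d}|X^{\mu_1}_t-X^{\mu_0}_t|\,dx\le C\int_0^t\eps(\tau)\,d\tau .
\end{equation}

\emph{Step 3: general densities.} Let $E\subset\T^d$ be a Borel set. Since $\eps$ is nondecreasing, there is $t_E\in[0,t]$ such that $\eps\le|E|$ on $(0,t_E)$ and $\eps\ge|E|$ on $(t_E,t)$. We use \eqref{L1} at time $t_E$, and the bound $C_b$ on the speed afterwards:
\begin{align*}
\int_E|X^{\mu_1}_t-X^{\mu_0}_t|\,dx&\le C\int_0^{t_E}\eps(\tau)\,d\tau+2C_b(t-t_E)|E|\\
&\le C\int_0^t\min\{\eps(\tau),|E|\}\,d\tau .
\end{align*}
Take $E=\{m_0>\lambda\}$ and integrate over $\lambda>0$. By \eqref{layer}, the result is \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The curve $m$ is admissible, and $u(t)-u^{m(t)}$ is constant in $x$. So $\Pi$ is concentrated on projections of $m$-trajectories. By Lemma \ref{lem:flow}(ii), $m(t)=X^m_t\#m_0$ is absolutely continuous. It follows that $u(t)$ is differentiable at $\gamma(t)$ for $dt\otimes\Pi$-a.e.\ $(t,\gamma)$. Differentiating test functions along the curves, we obtain i).

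To prove ii), let $\delta$ be given by Lemma \ref{lem:stab} for a compact set $\cK\subset\cG$ containing $m([0,T])$. Suppose first that $\eps(0)<\delta$, and let $t_1$ be the largest time in $[0,T]$ with $\eps(t_1)\le\delta$. On $[0,t_1]$ the curve $\tilde m$ is admissible, and the associated measure $\tilde\Pi$ is concentrated on projections of $\tilde m$-trajectories. For $t\le t_1$ set $\nu(t)=X^{\tilde m}_t\#m_0$. By \eqref{stab},
\begin{equation}\label{first}
\Wass(m(t),\nu(t))\le C\int_0^t\omega(\eps(\tau))\,d\tau .
\end{equation}

Let $r>\Prok(m_0,\tilde m_0)$. By gluing a coupling of $m_0$ and $\tilde m_0$ with $\tilde\Pi$, we obtain a random pair $(x,\gamma)$ with marginals $m_0$ and $\tilde\Pi$, such that $\dist(x,\gamma(0))\le r$ outside an event of probability at most $r$. Outside this event, Lemma \ref{lem:flow}(i) applied to $\tilde m$ and to a suitable lift of $\gamma$ gives $\dist(X^{\tilde m}_t(x),\gamma(t))\le D_{t,r}(x)$. Therefore
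\begin{align*}
\Wass(\nu(t),\tilde m(t))&\le\sqrt d\,\min\{r,1\}+\int_{\T^d}\min\{D_{t,r},\sqrt d\}\,m_0\,dx\\
&\le\sqrt d\,\omega(r)+\int_0^\infty\min\big\{Cr,\ \sqrt d\,|\{m_0>\lambda\}|\big\}\,d\lambda\ \le\ C\omega(r).
\end{align*}
We add this to \eqref{first} and let $r\downarrow\Prok(m_0,\tilde m_0)$. The resulting bound is nondecreasing in $t$, so \eqref{main} holds on $[0,t_1]$.

If $t_1<T$, then $\eps(t_1)=\delta$, and the right-hand side of \eqref{main} is at least $\delta$ for $t\ge t_1$. If $\eps(0)\ge\delta$, it is at least $\delta$ for all $t$, provided that $C\ge1+\sqrt d$. Since $\eps\le\sqrt d$, in both cases \eqref{main} holds on $[0,T]$ after multiplying $C$ by $1+\sqrt d/\delta$.

By the Bihari-Osgood lemma, \eqref{main} implies
\[
\int_{C\omega(r)}^{\eps(T)}\frac{ds}{\omega(s)}\le CT\qquad\text{for every }r>\Prok(m_0,\tilde m_0).
\]
Under \eqref{osgood}, this forces $\eps(T)=0$ when $\tilde m_0=m_0$, and $\eps(T)\to0$ when $\Prok(m_0,\tilde m_0)\to0$. Together with the uniqueness of $u^{m(t)}$ up to constants, this proves iii). Finally, if $m_0$ is bounded then $\omega(r)\le\|m_0\|_\infty r$, and iv) follows from Gronwall's lemma.
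\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
On consecutive intervals of length $1/n$, define
\[
\mu_n(t)=m_n\big((t-1/n)_+\big),\qquad m_n(t)=X^{\mu_n,1/n}_t\#m_0 .
\]
These curves are $C_b$-Lipschitz. They stay in the closed ball of centre $m_0$ and radius $C_bT$, which is a compact subset of $\cG$, so the construction is well defined. Let $\Pi_n$ be the image of $m_0$ under $x\mapsto X^{\mu_n,1/n}_\cdot(x)$. By Ascoli's theorem, a subsequence of $\Pi_n$ converges to some $\Pi$. Then $m_n$ and $\mu_n$ converge uniformly to the curve $m$ of the time marginals of $\Pi$. Each curve in the support of $\Pi$ is a uniform limit of curves in the supports of $\Pi_n$, so it is an $m$-trajectory by Lemma \ref{lem:closure}. If $m_0$ is an empirical measure, we pass to the limit in each of the $N$ curves.
\end{proof}

\section{The quasi-stationary Mean Field Games system: non-uniqueness of solutions}\label{sec:sharp}

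In this section we show that neither \eqref{osgood} nor hyperbolicity can be removed from Theorem \ref{thm:main}. We use mechanical Hamiltonians
\begin{equation}\label{mech}
\cH(x,p,m)=\tfrac12|p|^2-F(x,m),\qquad F(\bar x,m)=0,\quad F(x,m)>0\ \text{ for }x\ne\bar x,
\end{equation}
where $\bar x$ does not depend on $m$. Thus $\alpha^m=0$ and $\cA^m=\{\bar x\}$ for all $m$. This is the class of \cite[Example 3.3(i)]{cmm}.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$. There is $T_0>0$ such that the following statements hold for all $T\in(0,T_0]$.
\begin{itemize}
\item[i)] There is a Hamiltonian \eqref{mech} satisfying {\bf(H)}, with $\cG=\cP(\T^d)$ and with $F$ a smooth function of $x$ and of one smooth moment of $m$, which has the following property. For every probability density $\varrho$ with $\int_0^1dr/\omega_\varrho(r)<\infty$, there is a probability density $m_0$ such that
\[
|\{m_0>\lambda\}|=|\{\varrho>\lambda\}|\qquad\text{for all large }\lambda,
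\]
and \eqref{MFG} has a continuum of solutions with initial datum $m_0$.
\item[ii)] There are a Hamiltonian \eqref{mech} satisfying {\bf(H)} and a bounded density $m_0$ for which \eqref{MFG} has a continuum of solutions with bounded densities.
\end{itemize}
In both cases the curves $m$ are pairwise distinct, each $m(t)$ is absolutely continuous, and \eqref{MFG}.(ii) holds in the sense of distributions.
\end{theorem}

The idea is to let the watershed travel just behind a group of agents, at exactly their speed. Any agents that it overtakes turn back, and this makes it accelerate.

We first take $d=1$ and identify $\T$ with $[-\frac12,\frac12]$, with $\bar x=\pm\frac12$. All our potentials satisfy $F=\frac12$ on $[-\frac14,\frac14]$. Up to a constant, the solution of \eqref{HJ} is
\[
u^m(x)=\min\Big\{\int_{-1/2}^x\sqrt{2F(y,m)}\,dy,\ \int_x^{1/2}\sqrt{2F(y,m)}\,dy\Big\}.
\]
So on $[-\frac14,\frac14]$ the velocity of the agents is $\sign(x-\xi(m))$, where
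\begin{equation}\label{xi}
\xi(m)=\frac12\int_{-1/2}^{1/2}\sign(y)\sqrt{2F(y,m)}\,dy .
\end{equation}

The initial densities have the form $m_0=\nu_1+\nu_2$. The density $\nu_1$ is uniform on $[-\frac3{16},-\frac18]$, with mass $\frac12$ and barycentre $c_1=-\frac5{32}$. The density $\nu_2$ is carried by $(0,\frac18)$, with mass $\frac12$ and barycentre $c_2=\frac1{16}$. Up to time $\frac1{16}$, if the first group moves to the left and the second in either direction, at unit speed, they remain in
\[
I_1=[-\tfrac14,-\tfrac18]\qquad\text{and}\qquad I_2=[-\tfrac1{16},\tfrac3{16}]
\]
respectively. We fix $\varphi_1,\varphi_2\in C^\infty(\T)$ such that
\[
\varphi_1=-2(x-c_1)\ \text{ on }I_1,\qquad\varphi_1=0\ \text{ on }I_2,\qquad\varphi_2=-\tfrac12(x-c_i)\ \text{ on }I_i\quad(i=1,2),
\]
and we put $\theta_i(m)=\int\varphi_i\,dm$. Note that $\theta_1(m_0)=\theta_2(m_0)=0$.

\begin{lemma}\label{lem:branch}
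Let $M(r)=\int_0^r\nu_2\,dx$. Suppose that there are $s_0>0$ and a continuous increasing function $\zeta$, with $\zeta(0)=0$, such that
\[
\xi(m)=\theta_1(m)+\zeta(\theta_2(m))\qquad\text{whenever }\theta_1(m),\theta_2(m)\in[0,s_0].
\]
Suppose also that $\int_0^{s_0}dy/M(\zeta(y))<\infty$. Then, for $0<T\le\min\{s_0,\frac1{16}\}$, system \eqref{MFG} has a continuum of solutions with initial datum $m_0$. The measures $m(t)$ are absolutely continuous, and their densities are bounded by $\|m_0\|_\infty$ if $m_0$ is bounded.
\end{lemma}

\begin{proof}
By the integrability assumption, the problem
\begin{equation}\label{ode}
\dot y=M(\zeta(y)),\qquad y(0)=0,
\end{equation}
has a solution $y_*$ which is positive for $t>0$. The functions $y(t)=y_*((t-\sigma)_+)$, $\sigma\in[0,T]$, are distinct solutions, and $0\le y(t)\le t/2$. Fix one of them and put $e(t)=\zeta(y(t))$, a continuous nondecreasing function with $e(0)=0$.

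Let the agent starting from $x$ move with velocity $+1$ at the times when $x>e(t)$, and with velocity $-1$ otherwise. Call $X_t(x)$ its position and set $m(t)=X_t\#m_0$. The first group always moves to the left, so $\theta_1(m(t))=t$. The total mass moving to the left at time $t$ is $\frac12+M(e(t))$, so the mean velocity is $-2M(e(t))$. Since $\varphi_2'=-\frac12$ on $I_1\cup I_2$, we get $\frac d{dt}\theta_2(m(t))=M(e(t))$. Thus $\theta_2(m(t))=y(t)$ by \eqref{ode}, and
\[
\xi(m(t))=t+e(t).
\]

We check that the prescribed velocity equals $\sign(X_t(x)-\xi(m(t)))$ for a.e.\ $t$. This is clear for the first group. For $x>0$, as long as $x>e(t)$ we have $X_t(x)=x+t>\xi(m(t))$. After the first time $t_x$ at which $e(t_x)=x$, we have
\[
X_t(x)=e(t_x)+2t_x-t<e(t)+t=\xi(m(t)).
\]
Hence $(u^{m(t)},m(t))$ is a solution, and different functions $y$ give different curves $m$. Finally, the velocity is a nondecreasing function of the starting point. So $X_t(x')-X_t(x)\ge x'-x$ for $x'>x$, which gives the last assertion.
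\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $d=1$. For an integer $k\ge1$, let $f_k$ be even, smooth and positive on $(-\frac12,\frac12)$, equal to $1$ on $[-\frac13,\frac13]$ and to $(\frac12-|x|)^k$ near $\pm\frac12$. Then $f_k^2\in C^\infty(\T)$. Let $\beta$ be smooth, odd and supported in $\{\frac14<|x|<\frac13\}$, with $\int_0^{1/2}\beta\,dx=1$. Choose $s_0>0$ and $\psi\in C^\infty_c(\R)$ such that $\psi(s)=s$ for $|s|\le2s_0$ and $\|\psi\|_\infty\|\beta\|_\infty\le\frac12$. Set $T_0=\min\{s_0,\frac1{16}\}$.

To prove i), we take
\[
F(x,m)=\tfrac12\Big(f_1(x)+\psi\big(\theta_1(m)+\theta_2(m)\big)\beta(x)\Big)^2 .
\]
Near $\bar x$ we have $F=\frac12\dist(x,\bar x)^2$, so $\cG=\cP(\T)$. By \eqref{xi}, the first assumption of Lemma \ref{lem:branch} holds with $\zeta(y)=y$.

Let $\varrho^*$ be the nonincreasing rearrangement of $\varrho$ on $(0,1)$. For small $a>0$, let $\nu_2$ be the sum of $\varrho^*\mathbf 1_{(0,a)}$ and of a uniform density on a subinterval of $(\frac1{32},\frac3{32})$. We choose the latter so that $\nu_2$ has mass $\frac12$ and barycentre $\frac1{16}$; this is possible because the mass of the first part tends to $0$ with $a$. Then $m_0$ and $\varrho$ have the same distribution function at large levels. Moreover $M(r)=\omega_\varrho(r)$ for $r\le a$, so Lemma \ref{lem:branch} applies.

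To prove ii), let $g\in C^3(\T)$ be nonnegative, supported in $[\frac38,\frac12]$, and equal to $(\frac12-x)^4$ in a left neighbourhood of $\frac12$. We take
\[
F(x,m)=\tfrac12\big(f_6(x)+\psi(\theta_1(m))\beta(x)\big)^2+\tfrac12\,\theta_2(m)_+\,g(x),
\]
which satisfies {\bf(H)} and \eqref{mech}. The first assumption of Lemma \ref{lem:branch} holds with
\[
\zeta(y)=\frac12\int_{3/8}^{1/2}\Big(\sqrt{f_6^2+yg}-f_6\Big)\,dx .
\]
For small $y$ and $0\le z=\frac12-x\le y^{1/8}$, we have $yg=yz^4\ge z^{12}=f_6^2$. Hence
\[
\zeta(y)\ge\frac{\sqrt2-1}2\int_0^{y^{1/8}}z^6\,dz=c\,y^{7/8}.
\]
With $\nu_2=4\cdot\mathbf 1_{(0,1/8)}$ we get $M(\zeta(y))\ge4c\,y^{7/8}$ for small $y$, and Lemma \ref{lem:branch} applies again.

For $d\ge2$ we use the potential $F(x_1,m^1)+\frac12\sum_{i\ge2}f_1(x_i)^2$, where $m^1$ is the first marginal of $m$, and the initial density $m_0(x_1)$. The sum of the one-dimensional solutions is semiconcave and solves \eqref{HJ} almost everywhere, so it is a viscosity solution. The coordinates then evolve independently. In each variable $x_i$, $i\ge2$, the Lebesgue measure is transported by a fixed field whose derivative is bounded from below, so its density stays bounded. Taking products with the solutions constructed above, we conclude the proof.
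\end{proof}

\begin{remark}
The exponent $\frac12$ in Theorem \ref{thm:main}.iv) cannot be improved, even without interaction. Take $d=1$, $F=\frac12f_1^2$ and $m_0=1$. Let $\tilde m_0$ be obtained by translating the mass of $(0,r)$ to $(-r,0)$. Then $\Wass(m_0,\tilde m_0)\le r^2$, while $\Wass(m(t),\tilde m(t))\ge2rt$ for small $r$ and $t$.
\end{remark}

\end{document}
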